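# Sharp Morse Index Bounds for Overparameterized Low-Rank Matrix Recovery under RIP

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many directions of negative curvature the restricted isometry property (RIP) guarantees in the nonconvex recovery of a positive semidefinite matrix from noiseless measurements. Let \(r^*\) be the true rank, \(r\ge r^*\) the search rank, \(\delta\) the RIP constant of order \(r+r^*\), and \(\rho=\delta^2/(1-\delta)^2\). For matrices of order \(n\ge r+r^*\), we prove that every critical point other than a global minimum has Morse index at least
\[
\min\{\,r-r^*+1-\lfloor\rho\rfloor,\ \ r^*(r-\lfloor\rho r^*\rfloor)\,\}_+ ,
\]
and that this bound is attained for every choice of the parameters. We also find the exact value for smaller \(n\). Earlier sharp results decide only whether this number is positive. For \(n\ge r+r^*\) and \(0\le j\le r-r^*\), we deduce the sharp RIP threshold for gradient flow from one random initial point to solve every member of a smooth \(j\)-parameter family of instances. The same threshold is sharp for all sublevel sets to be \(j\)-connected relative to the global minima.

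## 1 Introduction

Let \(M^*\succeq0\) be an unknown \(n\times n\) matrix of rank \(r^*\ge1\), observed through linear measurements \(b=\mathcal A(M^*)\). The factored approach to recovering \(M^*\) chooses a search rank \(r\ge r^*\) and applies local optimization to
\[
\min_{X\in\mathbb R^{n\times r}} f(X),\qquad f(X)=\|\mathcal A(XX^T)-b\|^2. \tag{P}
\]
Its analysis commonly rests on the following assumption.

**Definition 1.1** (Restricted isometry property). Let \(0\le\delta<1\). A linear map \(\mathcal A:\mathbb R^{n\times n}\to\mathbb R^m\) satisfies \((\delta,p)\)-RIP if, for some \(\nu>0\),
\[
(1-\delta)\|E\|_F^2\le\nu^{-1}\|\mathcal A(E)\|^2\le(1+\delta)\|E\|_F^2\quad\text{whenever }\operatorname{rank}(E)\le p.
\]
For fixed \(n,r,r^*\), a *\(\delta\)-instance* is a pair \((\mathcal A,M^*)\) as above in which \(\mathcal A\) satisfies \((\delta,r+r^*)\)-RIP.

A critical point \(X\) of \(f\) is *spurious* if \(XX^T\ne M^*\). Its *Morse index* is the number of negative eigenvalues of \(\nabla^2f(X)\), counted with multiplicity. Zhang [14] proved that spurious critical points of index zero cannot exist under the first of the conditions
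\[
\delta<\frac1{1+\sqrt{r^*/r}},\qquad\qquad \delta\ge\frac1{1+1/\sqrt{r-r^*+1}}, \tag{1.1}
\]
and that they can exist under the second when \(r<n\). The first condition was later shown to be sharp when \(n\ge r+r^*\) [16, 8].

The hypothesis of that guarantee therefore cannot be weakened. In this paper, we ask how far its conclusion can be strengthened. The guarantee supplies one direction of escape from each spurious critical point, however large the search rank. The actual number of such directions controls the size of the set of bad initial points and the topology of the sublevel sets. We compute its worst-case value exactly, and find that both thresholds in (1.1) enter the answer.

### 1.1 Main Results

Write \(a_+=\max\{a,0\}\), and define
\[
\rho=\Big(\frac{\delta}{1-\delta}\Big)^2,\qquad q_k=\min\{\lfloor\rho k\rfloor,\ n-r^*\},\qquad 
\iota=\min_{1\le k\le r^*}k\,(r-r^*+k-q_k)_+ . \tag{1.2}
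\]

**Theorem 1.2** (Sharp index bound). *Let \(1\le r^*\le\min\{r,n\}\) and \(0\le\delta<1\).*

- *In every \(\delta\)-instance, every spurious critical point has Morse index at least \(\iota\).*
- *Some \(\delta\)-instance has a spurious critical point of Morse index exactly \(\iota\).*

*If \(n\ge r+r^*\), then*
\[
\iota=\min\{\,r-r^*+1-\lfloor\rho\rfloor,\ \ r^*(r-\lfloor\rho r^*\rfloor)\,\}_+ . \tag{1.3}
\]

The two terms of (1.3) reach zero precisely at the two thresholds in (1.1). As \(r\) passes \(\rho r^*\), each new column adds \(r^*\) directions of escape until the first term takes over. From then on, each column adds one. For example, with \(\delta=2/3\), \(r^*=10\) and \(n\ge r+r^*\):

| Search rank \(r\) | 40 | 41 | 42 | 43 | 44 | 50 |
|---|---|---|---|---|---|---|
| Index guaranteed by [14, 16, 8] | 0 | 1 | 1 | 1 | 1 | 1 |
| Exact worst-case index \(\iota\) | 0 | 10 | 20 | 30 | 31 | 37 |

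The classical constant \(1/2\) also remains a sharp threshold at every search rank. It marks the point at which the least index can drop below its value for an exact isometry.

**Corollary 1.3.** *If \(\delta<1/2\), then in every \(\delta\)-instance the least index of a spurious critical point is exactly \(r-r^*+1\). If \(\delta\ge1/2\) and \(n>r^*\), then it is smaller in some \(\delta\)-instance.*

The lower-bound is stable under noise and inexact criticality. Below, \(\lambda_i\) denotes the \(i\)-th smallest eigenvalue.

**Theorem 1.4** (Approximate critical points). *Suppose that \(\iota\ge1\). Take a \(\delta\)-instance scaled so that \(\nu=1/(1+\delta)\), and let \(b=\mathcal A(M^*)+w\) in (P). Then every \(X\in\mathbb R^{n\times r}\) satisfies*
\[
\|XX^T-M^*\|_F\le C\Big(\|\nabla f(X)\|_F^{2/3}+\big(-\lambda_\iota(\nabla^2f(X))\big)_++\|\mathcal A^T(w)\|_{\rm op}\Big),
\]
*where \(C\) depends only on \(\delta,r,r^*\).*

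We return to noiseless measurements for the global consequences. Let
\[
\mathcal Z=\{X:XX^T=M^*\},\qquad \Omega_c=\{X:f(X)<c\}.
\]
The *failure set* \(\mathcal F\) consists of the initial points from which the gradient flow \(\dot X=-\nabla f(X)\) does not converge to a point of \(\mathcal Z\).

The pair \((\Omega_c,\mathcal Z)\) is *\(j\)-connected* if every map of a disk of dimension at most \(j\) into \(\Omega_c\), with boundary in \(\mathcal Z\), can be deformed within \(\Omega_c\) into \(\mathcal Z\) while its boundary stays fixed. For \(j=0\), this says that every component of \(\Omega_c\) contains a global minimum.

For \(n\ge r+r^*\) and \(0\le j\le r-r^*\), formula (1.3) shows that \(\iota>j\) if and only if \(\delta<\delta_j\), where
\[
\delta_j=\min\left\{\frac1{1+1/\sqrt{r-r^*+1-j}},\ \ \frac1{1+\sqrt{r^*/(r-\lfloor j/r^*\rfloor)}}\right\}. \tag{1.4}
\]

**Theorem 1.5** (Gradient flow and sublevel sets). *Let \(n\ge r+r^*\) and \(0\le j\le r-r^*\). If \(\delta<\delta_j\), then the following hold.*

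1. *In every \(\delta\)-instance, \(\mathcal F\) has Hausdorff dimension at most \(nr-j-1\).*
2. *For every family of \(\delta\)-instances that depends smoothly on a parameter in an open subset of \(\mathbb R^j\), almost every initial point avoids the failure sets of all its members simultaneously.*
3. *In every \(\delta\)-instance, \((\Omega_c,\mathcal Z)\) is \(j\)-connected for all \(c>0\).*

*Statement 3 also holds at \(\delta=\delta_j\). If \(\delta>\delta_j\), then all three statements are false.*

By statement 2, an adversary who sees the random initial point and then tunes \(j\) parameters of a fixed family almost surely cannot make gradient flow fail. The thresholds run from \(\delta_0=1/(1+\sqrt{r^*/r})\) down to \(\delta_{r-r^*}=1/2\).

### 1.2 Related Work

Landscape guarantees under RIP began with Bhojanapalli, Neyshabur, and Srebro [2] and Ge, Jin, and Zheng [3]. Zhang, Sojoudi, and Lavaei [17] found the sharp constant in rank one. Zhang [14] introduced the dependence on \(r/r^*\), and extended it to general strongly convex objectives in [15].

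The final version [16] of [14] gives a matching counterexample, together with error bounds for noisy data and approximate second-order points. Ouyang, Pong, and Yue [9] and McRae and Zhang [8] prove sharp results with nuclear-norm regularization. All of these works concern the smallest Hessian eigenvalue. We claim no novelty for deciding whether the index can be zero.

For the isometric problem of low-rank approximation, critical points and their indices can be listed explicitly; see Helmke and Shayman [6]. We are not aware of a previous sharp bound on the index under RIP beyond the index-zero question.

Several of our tools come from earlier work. Ha, Liu, and Barber [4] and Zhang, Bi, and Lavaei [13] study factored critical points through a gradient step in matrix space, as we do. Von Neumann's trace inequality is used in this setting in [9]. Our examples adapt the rank-one perturbation of the identity in [8, Example 2], which follows [16, Example 4.4], and the shared columns of [14, Example 7.1].

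Our stable manifold argument is that of Lee et al. [7], with the codimension retained. Connectivity of sublevel sets is a familiar way to express the absence of spurious valleys; see Venturi, Bandeira, and Bruna [12].

## 2 Background: Directions of Negative Curvature

The technique of [17, 14] searches for a counterexample by convex optimization over \(\mathcal A^T\mathcal A\). It relies on the convexity of the constraint \(\nabla^2f(X)\succeq0\), which is lost once some negative eigenvalues are allowed. Nor can we reduce to a smaller search rank by deleting the small columns of \(X\), because doing so generally destroys criticality. We work directly with spectra instead.

For a symmetric matrix \(B\), write \(B=B_+-B_-\), where \(B_\pm\succeq0\) and \(B_+B_-=0\). Rescale \(\mathcal A\) so that \(\nu=1/(1+\delta)\), and set
\[
\kappa=\frac{1+\delta}{1-\delta}=1+2\sqrt\rho .
\]
Given \(X\), identify \(\operatorname{range}(X)+\operatorname{range}(M^*)\) with \(\mathbb R^N\), where \(r^*\le N\le\min\{n,r+r^*\}\). To bound the index from below, it suffices to consider directions \(V\) whose columns lie in this subspace.

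Define a self-adjoint operator \(H\) on the symmetric \(N\times N\) matrices by \(\langle F,H(F')\rangle=\langle\mathcal A(F),\mathcal A(F')\rangle\). RIP places its spectrum in \([1/\kappa,1]\). Put
\[
E=XX^T-M^*,\qquad S=H(E),\qquad U=E-S.
\]
Since \((1-h)^2\le(\kappa-1)h(1-h)\) for \(h\in[1/\kappa,1]\), we have
\[
\|U\|_F^2\le2\sqrt\rho\,\langle U,S\rangle. \tag{2.1}
\]
The gradient of \(f\), restricted to our directions, is \(4SX\). The Hessian satisfies
\[
\begin{aligned}
\langle\nabla^2f(X)[V],V\rangle&=4\langle S,VV^T\rangle+2\|\mathcal A(XV^T+VX^T)\|^2\\
&\le4\langle S,VV^T\rangle+4\|XV^T\|_F^2+4\|X^TV\|_F^2 .
\end{aligned} \tag{2.2}
\]

Let \(x_1,\dots,x_r\) be the eigenvalues of \(X^TX\), and let \(s_1\ge\dots\ge s_{r^*}\ge0\) be the \(r^*\) largest eigenvalues of \(S_-\).

**Lemma 2.1.** *If \(X\) is critical and \(s_k>0\), then its index is at least \(k\cdot\#\{i:x_i<s_k\}\).*

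*Proof.* Choose orthonormal eigenvectors with \(Sv_l=-s_lv_l\) for \(l\le k\), and with \(X^TXu_i=x_iu_i\). Since \(SX=0\), we have \(X^Tv_l=0\). Every nonzero
\[
V\in\operatorname{span}\{v_lu_i^T:\ l\le k,\ x_i<s_k\}
\]
satisfies \(X^TV=0\), \(\langle S,VV^T\rangle\le-s_k\|V\|_F^2\), and \(\|XV^T\|_F^2<s_k\|V\|_F^2\). By (2.2), the Hessian is negative definite on this span. \(\square\)

## 3 Ingredients of Our Proof

We estimate \(\|U_+\|_F\) from both sides. RIP forces it to be small, whereas a low index forces \(U\) to have many large eigenvalues.

To reuse these estimates for Theorem 1.4, we state them for arbitrary symmetric \(N\times N\) matrices, with \(r^*\le N\le n\), that satisfy
\[
P,M^*\succeq0,\quad \operatorname{rank}P\le r,\quad\operatorname{rank}M^*=r^*,\quad PS=0,\quad U=P-M^*-S. \tag{3.1}
\]
Here \(x_1,\dots,x_r\) are the nonzero eigenvalues of \(P\), padded with zeros, and \(s\in\mathbb R^{r^*}\) is defined from \(S\) as before. At a critical point, (3.1) holds with \(P=XX^T\).

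### 3.1 An upper-bound from the true rank

**Lemma 3.1.** *Under (3.1),*
\[
\|U_+\|_F^2\le\rho\|s\|^2+\big(\|U\|_F^2-2\sqrt\rho\,\langle U,S\rangle\big).
\]

### 3.2 A lower-bound from counting eigenvalues

Define
\[
\bar\rho=\min_{1\le k\le r^*}\frac{\lfloor\rho k\rfloor+1}{k}>\rho .
\]

**Lemma 3.2.** *Assume (3.1), and let \(\eta\ge0\). Suppose that*
\[
k\cdot\#\{i:x_i<s_k-\eta\}<\iota\qquad\text{for every }k\text{ with }s_k>\eta. \tag{3.2}
\]
*Then \(\|U_+\|_F^2\ge\bar\rho\sum_{k}(s_k-\eta)_+^2\).*

We prove both lemmas in Section 4. The matching examples are constructed in Section 6, where we prove the following.

**Proposition 3.3.** *For all parameters as in Theorem 1.2, some \(\delta\)-instance has a spurious critical point of index \(\iota\). Its operator can be chosen to satisfy \((\delta,n)\)-RIP.*

### 3.3 Proof of the Main Result

*Proof of Theorem 1.2.* Let \(X\) be a critical point of index less than \(\iota\). By Lemma 2.1, condition (3.2) holds with \(\eta=0\). Hence
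\[
\bar\rho\|s\|^2\overset{(a)}\le\|U_+\|_F^2\overset{(b)}\le\rho\|s\|^2,
\]
where (a) is Lemma 3.2, and (b) combines Lemma 3.1 with (2.1). Since \(\bar\rho>\rho\), we obtain \(s=0\), and so \(S\succeq0\). It follows that
\[
\kappa^{-1}\|E\|_F^2\le\langle E,S\rangle=-\langle M^*,S\rangle\le0 .
\]
Thus \(X\) is not spurious. This proves the first claim, and Proposition 3.3 gives the second.

It remains to derive (1.3). Write \(d=r-r^*\). If \(n\ge r+r^*\), then \(n-r^*\ge d+k\) for all \(k\le r^*\), so the \(k\)-th term in (1.2) is
\[
a_k=k(d+k-\lfloor\rho k\rfloor)_+ .
\]
We show that the minimum occurs at \(k=1\) or \(k=r^*\).

- If \(\rho<1\), then \(\lfloor\rho k\rfloor\le k-1\), and so \(a_k\ge d+1=a_1\).
- If \(\rho\ge r/r^*\), then \(a_{r^*}=0\).
- Otherwise, \(\rho\ge1\) and \(g=r-\rho r^*>0\). For \(1\le k<r^*\), we have \(k(r^*-k)\ge r^*-1\), and hence
\[
a_k\ge kg+(\rho-1)k(r^*-k)\ge g+(\rho-1)(r^*-1)=d+1-\rho>0.
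\]
Since \(a_k\) is an integer, \(a_k\ge d+1-\lfloor\rho\rfloor=a_1\). \(\square\)

## 4 Derivation of the Two Inequalities

### 4.1 Proof of Lemma 3.1

The condition \(PS=0\) makes the ranges of \(P\) and \(S\) orthogonal. In particular,
\[
\langle U,S_+\rangle=-\langle M^*,S_+\rangle-\|S_+\|_F^2\le0.
\]
Let \(Q\) be the orthogonal projector onto the range of \(S_-\), and set
\[
B=-QUQ=QM^*Q-S_- .
\]
Since \(B\preceq QM^*Q\), the matrix \(B_+\) has rank at most \(r^*\). Von Neumann's trace inequality and the Cauchy–Schwarz inequality give
\[
\langle U,S\rangle\le\langle B,S_-\rangle\le\langle B_+,S_-\rangle\le\|B_+\|_F\|s\|.
\]
Moreover, \(QB_+Q=B_+\), so
\[
\|B_+\|_F^2=\langle B_+,-U\rangle\le\langle B_+,U_-\rangle\le\|B_+\|_F\|U_-\|_F .
\]
Combining these estimates yields
\[
2\sqrt\rho\,\langle U,S\rangle\le2\sqrt\rho\,\|s\|\|U_-\|_F\le\rho\|s\|^2+\|U_-\|_F^2 .
\]
The claim follows from \(\|U\|_F^2=\|U_+\|_F^2+\|U_-\|_F^2\). \(\square\)

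### 4.2 Proof of Lemma 3.2

Fix \(k\) with \(s_k>\eta\), and let \(c=\#\{i:x_i<s_k-\eta\}\). The matrix \(P-S\) has \(r-c\) eigenvalues of at least \(s_k-\eta\) on the range of \(P\). It has at least \(k\) more on the range of \(S\). Therefore \(r-c+k\le n\), and
\[
v^T(P-S)v\ge(s_k-\eta)\|v\|^2
\]
on a subspace of dimension \(r-c+k\).

Intersect this subspace with \(\ker M^*\), on which the quadratic forms of \(U\) and \(P-S\) agree. By the Courant–Fischer theorem, \(U\) has at least
\[
p=r-r^*+k-c
\]
eigenvalues of at least \(s_k-\eta\). We also know that \(p\le n-r^*\).

By (3.2) and (1.2), \(kc<k(r-r^*+k-q_k)_+\), and so \(p>q_k\). Since \(p\le n-r^*\), this forces \(q_k=\lfloor\rho k\rfloor\). Consequently,
\[
p\ge\lfloor\rho k\rfloor+1\ge\bar\rho k.
\]

Given \(\tau>0\), apply this to the largest \(k\) with \(s_k-\eta\ge\tau\), if there is one. In either case,
\[
\#\{i:\lambda_i(U)\ge\tau\}\ge\bar\rho\cdot\#\{k:s_k-\eta\ge\tau\}.
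\]
Integrating both sides against \(2\tau\,d\tau\) over \((0,\infty)\) proves the lemma. \(\square\)

## 5 Approximate Critical Points

*Proof of Theorem 1.4.* Let \(\epsilon\) be the sum in parentheses in the theorem, and let \(e=\|E\|_F\). We may assume that \(e>\epsilon\). Constants in \(O(\cdot)\) depend only on \(\delta,r,r^*\).

Work on \(\mathbb R^N\) as in Section 2. Define a symmetric matrix \(G\) by
\[
\langle G,F\rangle=\langle\mathcal A(XX^T)-b,\mathcal A(F)\rangle\quad\text{for all symmetric }F.
\]
Then \(\|G-H(E)\|_F\le\sqrt N\epsilon\) and \(\|GX\|_F\le\epsilon^{3/2}\). Formula (2.2) holds with \(G\) in place of \(S\).

Let \(\Pi\) project onto the eigenvectors of \(XX^T\) whose eigenvalues exceed \(\epsilon\). For this proof, set
\[
P=\Pi XX^T,\qquad S=(I-\Pi)G(I-\Pi),\qquad U=P-M^*-S.
\]
These matrices satisfy (3.1). The bound on \(GX\) gives \(\|G\Pi\|_F\le\epsilon\), also when \(\epsilon=0\). Hence \(P\), \(S\) and \(U\) differ by \(O(\epsilon)\) from \(XX^T\), \(H(E)\) and \(E-H(E)\), respectively. Thus \(S\) and \(U\) have norm \(O(e)\), and (2.1) implies
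\[
\|U\|_F^2-2\sqrt\rho\,\langle U,S\rangle\le O(\epsilon e). \tag{5.1}
\]

We next verify (3.2) with \(\eta=3\epsilon\). For \(s_k>3\epsilon\), choose eigenvectors \(v_l\) of \(S\) and \(u_i\) of \(X^TX\) as in Lemma 2.1, and take a nonzero
\[
V\in\operatorname{span}\{v_lu_i^T:\ l\le k,\ x_i<s_k-3\epsilon\}.
\]
Since \(\Pi V=0\), we have \(\langle G,VV^T\rangle\le-s_k\|V\|_F^2\) and \(\|X^TV\|_F^2\le\epsilon\|V\|_F^2\). The eigenvalue of \(X^TX\) at \(u_i\) is at most \(x_i+\epsilon\), so \(\|XV^T\|_F^2<(s_k-2\epsilon)\|V\|_F^2\). Therefore
\[
\langle\nabla^2f(X)[V],V\rangle<-4\epsilon\|V\|_F^2.
\]
Because \(\lambda_\iota(\nabla^2f(X))\ge-\epsilon\), this span has dimension less than \(\iota\), as required.

Now apply Lemmas 3.1 and 3.2 together with (5.1). Using \((s_k-3\epsilon)_+^2\ge s_k^2-6\epsilon s_k\), we obtain
\[
(\bar\rho-\rho)\|s\|^2\le O(\epsilon e).
\]
Finally, \(PS=0\) gives
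\[
\langle P-M^*,S\rangle\le\langle M^*,S_-\rangle=\langle M^*-P,S_-\rangle\le O(e\|s\|).
\]
Hence
\[
\kappa^{-1}e^2\le\langle E,H(E)\rangle\le O(e\|s\|)+O(\epsilon e)\le O(e\sqrt{\epsilon e}),
\]
which shows that \(e=O(\epsilon)\). \(\square\)

## 6 Proof of the Matching Upper-bound

In the following example, \(X\) recovers all but \(k\) directions of the ground truth, and spends \(p\) columns on directions orthogonal to it.

**Example 6.1.** Choose integers
\[
1\le k\le r^*,\qquad 0\le p\le\min\{r-r^*+k,\ n-r^*\},
\]
and let \(h=n-r^*-p\). Choose \(\xi\in\mathbb R^p\) with positive entries, and \(y>0\), \(\epsilon\ge0\) with \(ky>h\epsilon^2\). In blocks of sizes \(k,\ r^*-k,\ p,\ h\), define
\[
\begin{aligned}
M^*&=\operatorname{diag}\big((1+y)I,\ 2I,\ 0,\ 0\big),&
XX^T&=\operatorname{diag}\big(0,\ 2I,\ \operatorname{diag}(\xi),\ 0\big),\\
S&=\operatorname{diag}\big(-I,\ 0,\ 0,\ \epsilon I\big),&
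U&=\operatorname{diag}\big(-yI,\ 0,\ \operatorname{diag}(\xi),\ -\epsilon I\big).
\end{aligned}
\]
Such an \(X\in\mathbb R^{n\times r}\) exists because \(r^*-k+p\le r\). Set
\[
\kappa_0=1+\frac{\|U\|_F^2}{\langle U,S\rangle}=1+\frac{ky^2+\|\xi\|^2+h\epsilon^2}{ky-h\epsilon^2},
\]
\[
\mathcal A(M)=\operatorname{vec}\Big(M-(1-\kappa_0^{-1/2})\frac{\langle U,M\rangle}{\|U\|_F^2}\,U\Big).
\]
We also allow \(p=y=\epsilon=0\). In that case \(U=0\), and we take \(\mathcal A=\operatorname{vec}\) and \(\kappa_0=1\).

**Lemma 6.2.** *The operator in Example 6.1 satisfies RIP of every order with constant \((\kappa_0-1)/(\kappa_0+1)\). The point \(X\) is a spurious critical point of index \(k\cdot\#\{i:x_i<1\}\).*

*If moreover \(X\) has rank \(r\), no \(x_i\) equals \(1\), and \(\epsilon>0\), then the kernel of the Hessian is the tangent space to the orbit \(\{XR:R\in O(r)\}\).*

*Proof.* The eigenvalues of \(\mathcal A^T\mathcal A\) lie in \(\{1,1/\kappa_0\}\), which proves RIP. The error is \(E=U+S\ne0\). If \(U\neq0\), then \(\langle U,E\rangle=\|U\|_F^2\,\kappa_0/(\kappa_0-1)\), and so
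\[
\mathcal A^T\mathcal A(E)=E-U=S.
\]
The same identity holds if \(U=0\). Since \(SX=0\), the point \(X\) is critical.

Split \(V=V_1+V_2+V_3\), with the three terms supported on the first block of rows, the middle two blocks, and the last block. The matrix \(U\) is diagonal, so the equality in (2.2) becomes
\[
\begin{aligned}
\langle\nabla^2f(X)[V],V\rangle={}&4\big(\|XV_1^T\|_F^2-\|V_1\|_F^2\big)+2\|\mathcal A(XV_2^T+V_2X^T)\|^2\\
&+4\big(\|XV_3^T\|_F^2+\epsilon\|V_3\|_F^2\big).
\end{aligned} \tag{6.1}
\]
The first form has eigenvalues \(4(x_i-1)\), each repeated \(k\) times. The other two forms are nonnegative. This gives the index.

Under the additional hypotheses, \(V\) lies in the kernel exactly when \(V_1=V_3=0\) and \(XV_2^T+V_2X^T=0\). The middle blocks span the range of \(X\), so we can write \(V_2=XK\). The last condition then reads \(K+K^T=0\). \(\square\)

*Proof of Proposition 3.3.* Let \(k\) attain the minimum in (1.2), and let \(q=\min\{q_k,\ r-r^*+k\}\). In Example 6.1, take
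\[
p=q,\qquad\xi=\mathbf 1,\qquad y=\sqrt{q/k},\qquad\epsilon=0.
\]
Then \(\kappa_0=1+2\sqrt{q/k}\le1+2\sqrt\rho\), so the RIP constant is at most \(\delta\). The only \(x_i\) below \(1\) are the \(r-r^*+k-q\) zeros. The index is therefore \(k(r-r^*+k-q)=\iota\). \(\square\)

These critical points may be rank deficient and degenerate. An arbitrarily small increase in \(\delta\) removes both features.

**Lemma 6.3.** *Let \(n\ge r+r^*\), \(0\le j\le r-r^*\) and \(\delta>\delta_j\). Then Example 6.1 gives a \(\delta\)-instance in which \(X\) has index at most \(j\) and satisfies the additional hypotheses of Lemma 6.2.*

*Proof.* Take \(k,q,y\) from the preceding proof at the RIP constant \(\delta_j\), where \(\iota\le j\). Since \(k(r-r^*+k-q)\le r-r^*\), we have \(q\ge1\), and so \(y>0\).

Now let \(p=r-r^*+k\). Give \(\xi\) exactly \(q\) entries equal to \(1+\epsilon\), and set its remaining entries to \(\epsilon\). For small \(\epsilon>0\), the additional hypotheses hold and the index is unchanged. As \(\epsilon\to0\), we have \(\kappa_0\to1+2\sqrt{q/k}\). The RIP constant thus tends to a value of at most \(\delta_j<\delta\). \(\square\)

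## 7 Gradient Flow and Sublevel Sets

We use three classical facts.

- A bounded trajectory of the gradient flow of a real analytic function converges to a critical point. This is Łojasiewicz's theorem; see [1].
- Let \(z\) be a fixed point of a smooth local diffeomorphism whose derivative at \(z\) has \(\ell\) eigenvalues of modulus greater than one. The points whose forward orbits stay in a sufficiently small neighborhood of \(z\) lie on a \(C^1\) *center-stable* manifold of codimension \(\ell\). There is also a \(C^1\) *strong stable* manifold through \(z\), tangent to the contracting eigenspace, whose points converge to \(z\) [10, Theorem III.7].
- The Stiefel manifold of orthonormal \(r^*\)-frames in \(\mathbb R^r\) has nontrivial \(\pi_{r-r^*}\) [11, §25]. For \(r=r^*\), this means that it is disconnected.

Writing \(M^*=ZZ^T\) with \(Z\in\mathbb R^{n\times r^*}\) gives \(\mathcal Z=\{ZR:RR^T=I\}\), an embedded copy of this Stiefel manifold. RIP makes \(f\) coercive, so every trajectory exists for all positive time and converges.

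### 7.1 Below the threshold

**Lemma 7.1.** *Consider a smooth family of \(\delta\)-instances indexed by \(\theta\) in an open subset of \(\mathbb R^p\), where \(p\ge0\). Suppose that all their spurious critical points have index greater than \(j\). Then \(\{(X,\theta):X\in\mathcal F_\theta\}\) is covered by countably many \(C^1\) submanifolds of codimension at least \(j+1\).*

*Proof.* Let \(\Phi\) be the time-one map of the system \(\dot X=-\nabla f_\theta(X)\), \(\dot\theta=0\). It is a smooth local diffeomorphism. At a spurious critical point, \(D\Phi\) is block triangular, with diagonal blocks \(\exp(-\nabla^2f_\theta)\) and \(I\). Its center-stable manifold therefore has codimension at least \(j+1\).

Countably many of the associated neighborhoods cover all the spurious critical points. A failing trajectory converges to such a point, so it eventually stays in one of these neighborhoods. Its initial point then lies in the preimage of the corresponding manifold under some iterate of \(\Phi\). These preimages have the same codimension. \(\square\)

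**Lemma 7.2.** *If all spurious critical points of a \(\delta\)-instance have index greater than \(j\), then \((\Omega_c,\mathcal Z)\) is \(j\)-connected for every \(0<c\le\infty\).*

*Proof.* Choose a tubular neighborhood \(T\subset\Omega_c\) of \(\mathcal Z\). By coercivity, \(\Omega_a\subset T\) for some \(a>0\). Since \(T\) deformation retracts onto \(\mathcal Z\), it suffices to show that every map
\[
\gamma:(D^i,\partial D^i)\to(\Omega_c,T),\qquad i\le j,
\]
is homotopic, through such maps, to a map into \(T\) [5, §4.1]. By homotopy extension, we may assume that \(\gamma(\partial D^i)\subset\mathcal Z\).

Approximate \(\gamma\) uniformly by a polynomial map \(\tilde\gamma\). By Lemma 7.1 with \(p=0\), the set
\[
\{Y-\tilde\gamma(u):Y\in\mathcal F,\ u\in D^i\}
\]
is covered by countably many \(C^1\) images of manifolds of dimension at most \(nr-j-1+i<nr\). It has measure zero. Hence an arbitrarily small translate of \(\tilde\gamma\) avoids \(\mathcal F\).

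If the approximation error and the translation are small enough, the straight-line homotopy from \(\gamma\) to this translate keeps the disk in \(\Omega_c\) and its boundary in \(\Omega_a\). Now apply the gradient flow, which preserves both sets. Every point of the disk eventually enters the open set \(\Omega_a\) and stays there. By compactness, the whole disk lies in \(\Omega_a\subset T\) after a finite time. \(\square\)

*Proof of the positive claims in Theorem 1.5.* If \(\delta<\delta_j\), Theorem 1.2 supplies the hypothesis of both lemmas. Lemma 7.1 with \(p=0\) gives statement 1. With \(p=j\), the failing pairs \((X,\theta)\) form a set of Hausdorff dimension at most \(nr-1\). Its projection onto \(X\) has measure zero, which gives statement 2. Lemma 7.2 gives statement 3.

Suppose now that \(\delta=\delta_j\). Append the measurements \(\sqrt\epsilon\operatorname{vec}(M)\) to \(\mathcal A(M)\). The RIP constant drops to \(\delta\nu/(\nu+\epsilon)<\delta_j\), the set \(\mathcal Z\) is unchanged, and the objective becomes
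\[
f_\epsilon(X)=f(X)+\epsilon\|XX^T-M^*\|_F^2.
\]
Every compact subset of \(\Omega_c\) lies in \(\{f_\epsilon<c\}\subset\Omega_c\) for some \(\epsilon>0\). The required deformation can be carried out in that smaller set. \(\square\)

*Proof of Corollary 1.3.* Write \(d=r-r^*\). Suppose that every spurious critical point of some instance has index greater than \(d+1\). By Lemma 7.2, the pair \((\mathbb R^{n\times r},\mathcal Z)\) is \((d+1)\)-connected. Then \(\pi_d(\mathcal Z)\) is trivial, which is false. So every instance has a spurious critical point of index at most \(d+1\).

If \(\delta<1/2\), then \(q_k\le k-1\) for all \(k\), and so \(\iota=d+1\). If \(\delta\ge1/2\) and \(n>r^*\), then \(q_1\ge1\), and so \(\iota\le d\). Both claims now follow from Theorem 1.2. \(\square\)

### 7.2 Above the threshold

*Proof of the negative claims in Theorem 1.5.* Take the instance and the critical point \(X\) from Lemma 6.3, and let \(\ell\le j\) be its index. Write \(\mathcal O=\{XR:R\in O(r)\}\). For \(Y\in\mathcal O\), let \(L^+_Y\) and \(L^-_Y\) be the positive and negative eigenspaces of \(\nabla^2f(Y)\). By Lemma 6.2,
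\[
\mathbb R^{n\times r}=T_X\mathcal O\oplus L_X^+\oplus L_X^-,\qquad\dim L_X^-=\ell.
\]

*Statement 1.* The strong stable manifold of \(X\) lies in \(\mathcal F\) and is tangent to \(L_X^+\). The set \(\mathcal F\) is invariant under right multiplication by \(O(r)\). It therefore contains a \(C^1\) submanifold \(W\) through \(X\) with tangent space \(T_X\mathcal O\oplus L_X^+\). Its dimension is \(nr-\ell\ge nr-j\).

*Statement 2.* Consider the \(\ell\) skew-symmetric matrices
\[
K_{li}=e_le_i^T-e_ie_l^T,
\]
where \(l\le k\), and \(i\) ranges over the coordinates of the third block at which \(\xi\) equals \(\epsilon\). By (6.1), the directions \(K_{li}X=e_le_i^TX\) form a basis of \(L_X^-\).

Let \(Q_\theta=\exp(\sum\theta_{li}K_{li})\), and rotate the instance:
\[
\mathcal A_\theta(M)=\mathcal A(Q_\theta^TMQ_\theta),\qquad M_\theta^*=Q_\theta M^*Q_\theta^T.
\]
This is a smooth \(\ell\)-parameter family of \(\delta\)-instances, with failure sets \(Q_\theta\mathcal F\). The map \((\theta,Y)\mapsto Q_\theta Y\) on \(\mathbb R^\ell\times W\) has a surjective derivative at \((0,X)\). Hence every initial point near \(X\) fails for some member of the family. Adding \(j-\ell\) unused parameters gives a \(j\)-parameter family.

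*Statement 3.* Let \(c=f(X)>0\). For small \(\tau>0\), define
\[
\Sigma=\{Y+V:Y\in\mathcal O,\ V\in L_Y^+,\ \|V\|_F<\tau\},\qquad D=\{X+V:V\in L_X^-,\ \|V\|_F\le\tau\}.
\]
By the tubular neighborhood theorem, \(\Sigma\) is a submanifold of codimension \(\ell\). Taylor's theorem gives \(\beta>0\) such that \(f\ge c+\beta\|V\|_F^2\) on the closure of \(\Sigma\), and \(f\le c-\beta\|V\|_F^2\) on \(D\).

Put \(c'=c+\beta\tau^2\). Then \(\Sigma\cap\Omega_{c'}\) is closed in \(\Omega_{c'}\) and disjoint from \(\Omega_c\). Intersection number modulo two with this submanifold thus defines a linear functional on \(H_\ell(\Omega_{c'},\Omega_c;\mathbb Z_2)\). The disk \(D\) lies in \(\Omega_{c'}\), has boundary in \(\Omega_c\), and meets \(\Sigma\) transversally at the single point \(X\). Therefore
\[
H_\ell(\Omega_{c'},\Omega_c;\mathbb Z_2)\ne0.
\]
If both \((\Omega_{c'},\mathcal Z)\) and \((\Omega_c,\mathcal Z)\) were \(j\)-connected, their relative homology would vanish in degrees at most \(j\). The exact sequence
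\[
H_\ell(\Omega_{c'},\mathcal Z;\mathbb Z_2)\to H_\ell(\Omega_{c'},\Omega_c;\mathbb Z_2)\to H_{\ell-1}(\Omega_c,\mathcal Z;\mathbb Z_2)
\]
would then force the middle group to vanish, a contradiction. \(\square\)

## 8 Concluding Remarks

The single direction of escape guaranteed by [14] can be improved to \(\iota\) directions, and no further, for all \(n,r,r^*\) and \(\delta\). For \(n\ge r+r^*\), the sharp threshold for spurious second-order points is the first member of the sequence (1.4). Each later member is sharp for a stronger property of the landscape.

We have not optimized the constant in Theorem 1.4, so the worst-case magnitudes of the \(\iota\) negative eigenvalues remain to be determined. We have also not decided statements 1 and 2 of Theorem 1.5 at \(\delta=\delta_j\), where our extremal critical points are degenerate.
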